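# THE NUMBER OF THRESHOLDS NEEDED FOR NEARLY OPTIMAL TRUNK RESERVATION UNDER A BLOCKING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider admission control for a Markovian queue with capacity $N$, nondecreasing service rates, and several customer types that pay different rewards. The blocking probability of one type must not exceed a given bound. Randomized trunk reservation is known to be optimal, but it may use a different threshold for every type. We determine, up to absolute constant factors, the worst-case number of distinct thresholds needed to meet the constraint and earn a fraction $1-\varepsilon$ of the optimal reward. For $0<\varepsilon\le\frac12$ and $N\ge1/\varepsilon$, this number has order $\varepsilon^{-1}\ln(2\varepsilon N)$ for general nondecreasing service rates, $\varepsilon^{-1/2}\ln N$ for M/M/1/$N$ queues, and $\varepsilon^{-1}$ for M/M/$N$/$N$ queues. Without the constraint, the worst case over all capacities has order $\varepsilon^{-1/3}$. We also show that no fixed number of thresholds guarantees a positive fraction of the constrained optimum for all M/M/1/$N$ queues.

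*Keywords:* Queue; admission control; trunk reservation; blocking probability; worst-case bound

2020 Mathematics Subject Classification: Primary 60K25; Secondary 90C40; 90B22

## 1. Introduction

In this paper we determine how many admission thresholds are needed to control a finite-capacity queue nearly optimally. Customers of several types arrive in Poisson streams, have identical service requirements, and pay type-dependent rewards if they are admitted. The controller maximizes the average reward while keeping the blocking probability of one type, called the protected type, at or below a number $G$.

A trunk reservation policy admits a customer when the number in the system is below a threshold assigned to the customer's type. Miller [12] proved that such a policy is optimal for an unconstrained loss system. Feinberg and Reiman [8] showed that one noninteger threshold suffices when the most profitable type is protected. Fan-Orzechowski and Feinberg [6] extended this to any protected type, and to any single constraint on rejection penalties. They treated several constraints in [7].

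These optimal policies can have as many as $N$ distinct thresholds, where $N$ is the capacity. We ask whether the theorem of [6] remains true with a bounded number of thresholds if a fraction $\varepsilon$ of the reward may be lost. There is a reason to expect the constraint to be harmless. By [6], a constrained optimal policy is also optimal for an unconstrained problem in which the reward of the protected type is raised by a Lagrange multiplier.

We show that the constraint changes the answer. The table gives the order of the worst-case number of thresholds for $0<\varepsilon\le\frac12$. Each entry is both an upper and a lower bound.

| Service rates | No constraint, worst $N$ | One blocking constraint, each $N\ge1/\varepsilon$ |
|---|---|---|
| nondecreasing | $\varepsilon^{-1/3}$ | $\varepsilon^{-1}\ln(2\varepsilon N)$ |
| M/M/1/$N$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/2}\ln N$ |
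| M/M/$N$/$N$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1}$ |

We also construct M/M/1/$N$ queues in which feasible policies with $k$ thresholds earn at most a fraction $\sqrt{2k/\ln N}$ of the optimum. All the lower bounds hold for a wider class of policies, which may use any $k$ randomized admission rules.

The closest earlier work concerns one or two control levels and has no blocking constraint. Levi and Radovanović [11] gave guarantees for static admission to loss systems. Besbes *et al.* [3] proved that, under regular valuations, a static price earns $15/19$ of the optimal revenue of a loss system, and Elmachtoub and Shi [5] extended this to several classes and general service times. The guarantee in [3] also covers the service level, but only up to the same factor. Bergquist and Elmachtoub [2] obtained static guarantees for queues with waiting. Kim and Randhawa [10] and Balseiro *et al.* [1] showed that two prices perform well in large-system limits. Chen *et al.* [4] examined numerically the effect of the number of prices in a single-server queue. For models without queueing, Wilson [14] bounded the loss from using $k$ priority classes by $O(k^{-2})$, and Jin and Li [9] found a worst-case loss of order $1/k$ for price discrimination with $k$ prices. To our knowledge, neither column of the table was previously known.

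Section 2 states the problem and the results. In Section 3 we estimate the loss caused by pooling customer types. Section 4 treats the unconstrained problem. Sections 5 and 6 contain the lower and upper bounds for the constrained problem. The upper bound for M/M/$N$/$N$ queues needs an additional construction, which is given in Appendix A.

## 2. Problem formulation and main results

We use the model of [6]. The system holds at most $N$ customers. With $n$ customers present, departures occur at rate $\mu_n$, where $0=\mu_0<\mu_1\le\dots\le\mu_N$. Up to the choice of a time unit, $\mu_n=1$ for $n\ge1$ in an M/M/1/$N$ queue, and $\mu_n=n$ in an M/M/$N$/$N$ queue. Type $i=0,1,\dots,m$ arrives at rate $\lambda_i>0$ and pays $r_i>0$ if admitted. Type 0 is the protected type.

A policy $\psi$ admits a type-$i$ arrival who finds $n<N$ customers with probability $\psi(n,i)$. Its stationary distribution $P^\psi$ is determined by

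$$P^\psi_n\sum_{i}\lambda_i\psi(n,i)=\mu_{n+1}P^\psi_{n+1},\qquad n=0,\dots,N-1. \tag{2.1}$$

The average reward and the blocking probability of type 0 are

$$W(\psi)=\sum_{n<N}P_n^\psi\sum_i\lambda_ir_i\psi(n,i),\qquad C(\psi)=1-\sum_{n<N}P_n^\psi\psi(n,0).$$

For $G\le1$, the problem is

$$\text{maximize } W(\psi)\text{ subject to } C(\psi)\le G. \tag{2.2}$$

We consider only feasible problems and denote the optimal value by $W^*$. The case $G=1$ is the unconstrained problem. Let $G_0$ be the value of $C$ when type 0 is admitted whenever possible and all other types are rejected. This is the least feasible value of $G$; see (5.2).

A *trunk reservation policy* has thresholds $M_i\in[0,N]$ and $\psi(n,i)=\min\{1,(M_i-n)^+\}$. Our thresholds exceed those of [6] by one, and $M_i=0$ means that type $i$ is never admitted. Such a policy is a *$k$-threshold policy* if $M_1,\dots,M_m$ take at most $k$ distinct positive values. The threshold of type 0 is not counted, and several types may share a noninteger threshold.

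A policy is a *$k$-rule policy* if there are $y^1,\dots,y^k\in[0,1]^m$ such that every vector $(\psi(n,1),\dots,\psi(n,m))$ lies in the convex hull of $0,y^1,\dots,y^k$. Type 0 may be treated arbitrarily. Every $k$-threshold policy is a $k$-rule policy: use the indicators of the sets $\{i\ge1:M_i\ge M\}$, where $M$ runs over the positive threshold values. Static random thinning is a 1-rule policy.

For a given problem, let $k(\varepsilon)$ be the least $k\ge1$ such that some feasible $k$-threshold policy earns at least $(1-\varepsilon)W^*$. Define $\kappa(\varepsilon)$ in the same way for $k$-rule policies. Then $\kappa(\varepsilon)\le k(\varepsilon)$.

Throughout, $0<\varepsilon\le\frac12$. A quantity *has order* $f$ if its ratio to $f$ lies between two positive absolute constants. The constants in $O(\cdot)$ are absolute, except in the proof of Lemma 5.1.

**Theorem 2.1.** *The suprema of $k(\varepsilon)$ and $\kappa(\varepsilon)$ over all unconstrained problems, of all capacities, have order $\varepsilon^{-1/3}$. This remains true if only M/M/1/$N$ queues, or only M/M/$N$/$N$ queues, are considered.*

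Our main result concerns the constrained problem.

**Theorem 2.2.** *Let $N\ge1/\varepsilon$. The suprema of $k(\varepsilon)$ and $\kappa(\varepsilon)$ over feasible problems (2.2) with capacity $N$ have order*

(i) *$\varepsilon^{-1}\ln(2\varepsilon N)$, if all nondecreasing service rates are allowed;*

(ii) *$\varepsilon^{-1/2}\ln N$, for M/M/1/$N$ queues;*

(iii) *$\varepsilon^{-1}$, for M/M/$N$/$N$ queues.*

With few thresholds, almost all of the reward can be lost.

**Theorem 2.3.** *For all $k\ge1$ and $N\ge2$, there is a feasible problem (2.2) for an M/M/1/$N$ queue in which every feasible $k$-rule policy earns at most $\sqrt{2k/\ln N}\,W^*$.*

In our constrained examples the protected type pays little and $G$ is close to $G_0$. The next theorem shows that growth in $N$ is possible only if $G/G_0$ approaches 1.

**Theorem 2.4.** *If $G\ge(1+\eta)G_0$, where $0<\eta\le1$, then $k(\varepsilon)=O(\varepsilon^{-1}\ln(1/(\varepsilon\eta)))$.*

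We do not claim that Theorem 2.4 is sharp, and we do not determine the order for each M/M/$c$/$N$ queue with $1<c<N$. For the general rejection penalties allowed in [6], $N$ thresholds may be needed for feasibility alone; see Remark 4.1.

## 3. Marginal costs and pooling of customer types

We use the following known result.

**Lemma 3.1.** ([6, Theorem 2.1(ii), Lemma 2.1, and Corollary 2.2].) *A feasible problem (2.2) has an optimal trunk reservation policy $\phi$ with at most one noninteger threshold and with $P_n^\phi>0$ for all $n$. For some $u\ge0$ with $u(G-C(\phi))=0$, this policy is optimal for the unconstrained problem with rewards $r_0'=r_0+u$ and $r_i'=r_i$, $i\ge1$.*

Fix such $\phi$ and $u$, taking $u=0$ if $G=1$. Let $M_i$ be the thresholds of $\phi$, and write

$$P_n=P_n^\phi,\qquad H_n=P_0+\dots+P_n,\qquad a_n=\sum_i\lambda_i\phi(n,i),\qquad \rho_n=\frac{P_{n+1}}{P_n}=\frac{a_n}{\mu_{n+1}}.$$

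The sequences $a_n$ and $\rho_n$ are positive and nonincreasing. Hence $P$ is unimodal and $P_n/H_n$ is nonincreasing.

Let $F(z)=\sum_i\lambda_i(r_i'-z)^+$. The model is unichain, so its average-reward optimality equations have a solution [13, Sections 8.4 and 11.5]. In terms of the differences $\Delta_n$ of the relative values, and with $\Delta_{-1}=0$, they are

$$g=F(\Delta_n)+\mu_n\Delta_{n-1}\quad(0\le n<N),\qquad g=\mu_N\Delta_{N-1}. \tag{3.1}$$

Let $W'$ be the average reward computed with $r'$. Averaging (3.1) with respect to $P^\psi$ and using (2.1), we find that every policy $\psi$ satisfies

$$g-W'(\psi)=\sum_{n<N}P_n^\psi\sum_i\lambda_i\big[(r_i'-\Delta_n)^+-\psi(n,i)(r_i'-\Delta_n)\big]. \tag{3.2}$$

Thus $g=\max W'>0$ for any solution of (3.1). The next lemma is standard and goes back to Miller [12].

**Lemma 3.2.** *We have $0<\Delta_0<\dots<\Delta_{N-1}$. Also, $\phi(n,i)=1$ if $r_i'>\Delta_n$, and $\phi(n,i)=0$ if $r_i'<\Delta_n$. For $0\le p<q<N$,*

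$$a_q(\Delta_q-\Delta_p)\le F(\Delta_p)-F(\Delta_q)=\mu_q\Delta_{q-1}-\mu_p\Delta_{p-1}. \tag{3.3}$$

*Proof.* The function $F$ is nonincreasing, and strictly decreasing where it is positive. If $\Delta_0\le0$, then induction in (3.1) gives $F(\Delta_n)\ge g=F(\Delta_0)$ and $\Delta_n\le\Delta_0$ for all $n$. This contradicts $\mu_N\Delta_{N-1}=g>0$. So $\Delta_0>0$, and a second induction gives $F(\Delta_n)<F(\Delta_{n-1})$ and $\Delta_n>\Delta_{n-1}$.

The second assertion follows from (3.2), since all $P_n$ are positive. It gives $F(\Delta_q)=\sum_i\lambda_i\phi(q,i)(r_i'-\Delta_q)$. Subtracting this from $F(\Delta_p)\ge\sum_i\lambda_i\phi(q,i)(r_i'-\Delta_p)$ and using (3.1) proves (3.3). ∎

We write $d_n=\Delta_n-\Delta_{n-1}$ for $0\le n<N$ and set $\Delta_N=\infty$.

**Lemma 3.3.** *Let $\psi$ be a feasible policy. Suppose that the unprotected types that it ever admits are divided into at most $k$ classes, and that $\psi(n,i)$ is the same for all $i$ in a class. Then some feasible $k$-threshold policy earns at least $W(\psi)$.*

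*Proof.* Replace each class by one type having the total arrival rate and the rate-weighted mean reward of the class. Policies for the new problem correspond to policies for the old one that are constant on classes, with the same $W$ and $C$. Apply Lemma 3.1 to the new problem. ∎

Let $K\subset\{0,\dots,N\}$ contain $0$ and $N$. We call its elements *cuts*. For consecutive cuts $p<q$, let $I(p,q)$ be the set of types $i\ge1$ whose thresholds are integers in $(p,q]$. Let $w(p,q)$ be the average reward that these types pay under $\phi$. By Lemma 3.2, $\Delta_p\le r_i\le\Delta_q$ for $i\in I(p,q)$. If $q\ge p+2$, we call $[p,q]$ a *gap* and define

$$L(p,q)=\sum_{p<n<q}P_n\sum_{i\in I(p,q)}\lambda_i\phi(n,i)(r_i-\Delta_p),\qquad E(p,q)=\Big(1-\frac{\Delta_p}{\Delta_q}\Big)\Big(1-\frac{H_p}{H_q}\Big).$$

**Lemma 3.4.** *Some feasible $|K|$-threshold policy earns at least $W^*-\sum L(p,q)$, where the sum is over all gaps. In addition,*

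$$L(p,q)\le E(p,q)\,w(p,q),\qquad\text{and}\qquad L(0,q)\le\mu_q\Delta_qH_q\quad\text{if }q<N. \tag{3.4}$$

*In particular, $k(\varepsilon)\le|K|$ if $E(p,q)\le\varepsilon$ for every gap.*

*Proof.* In each state, replace the admission probabilities of the types in $I(p,q)$ by their rate-weighted mean. If an unprotected type has a noninteger threshold, let it form a class by itself. We call the result the *pooled policy*. It has the same $a_n$, $P$, and $C$ as $\phi$.

The reward from $I(p,q)$ changes only in the states $p<n<q$. In these states each admitted customer of the class now pays at least $\Delta_p$. The loss is therefore at most $L(p,q)$, and Lemma 3.3 applies.

A type $i\in I(p,q)$ with $M_i=l+1$ contributes $\lambda_i(r_i-\Delta_p)(H_l-H_p)$ to $L(p,q)$ and $\lambda_ir_iH_l$ to $w(p,q)$. This gives the first inequality in (3.4). The second follows from $L(0,q)\le\Delta_q\sum_{n<q}a_nP_n$ and (2.1). ∎

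We choose cuts by the following procedure. Let $z_n$ be monotone on an interval of states. To *cut the interval along $z$ with step $\delta$*, we add to $K$ its end points, and both $n$ and $n+1$ whenever $\lfloor z_n/\delta\rfloor\ne\lfloor z_{n+1}/\delta\rfloor$. If $z$ varies by $V$ on the interval, this adds at most $2V/\delta+4$ cuts. Every gap $[p,q]$ in the interval then satisfies $|z_p-z_q|<\delta$, whatever other cuts are added.

## 4. Unconstrained problem

**Lemma 4.1.** *If $G=1$, then $k(\varepsilon)=O(\varepsilon^{-1/3})$.*

*Proof.* Here $g=W^*$. For a gap with $q<N$, the class $I(p,q)$ has arrival rate at most $a_p-a_q$. By (3.3) and the inequality $a_p/a_q\le\rho_p/\rho_q$,

$$L(p,q)\le(H_q-H_p)\Big(\frac{\rho_p}{\rho_q}-1\Big)\big(F(\Delta_p)-F(\Delta_q)\big). \tag{4.1}$$

Let $t$ maximize $P_n$. Put $T_n=H_n$ for $n\le t$ and $T_n=1-H_{n-1}$ for $n>t$. On each of these two sides, the states with $T_n\le\varepsilon$ form a *tail*. For $\tau=2^j\varepsilon$, $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, the states on one side with $\tau/2<T_n\le\tau$ form a *band*. These sets are intervals, and we put the end points of the nonempty ones into $K$.

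By (3.4) and (3.1), the left tail $[0,q]$ loses at most $\varepsilon\mu_{q+1}\Delta_q\le\varepsilon g$. The right tail $[p,N]$ loses at most $(1-H_p)g\le\varepsilon g$.

Consider a band $[\alpha,\beta]$ with $\ell$ states, and put $h=\lceil(\tau/\varepsilon)^{1/3}\rceil$. Its probability is at most $\tau$. If $\ell\le4h$, make all its states cuts.

Suppose that $\ell>4h$. For a right band, $\ell P_\beta\le\tau$, and comparison with a geometric series gives $(1-\rho_{\beta-1})T_\beta\le P_\beta$. Hence $1-2/\ell\le\rho_n\le1$ for $\alpha\le n<\beta$. For a left band, $\ell P_\alpha\le\tau$ and $(1-1/\rho_\alpha)T_\alpha\le P_\alpha$, so $1-2/\ell\le1/\rho_n\le1$ for these $n$. In either case $\ln\rho_n$ varies by at most $4/\ell\le1/h$ on $[\alpha,\beta-1]$.

Cut this interval along $H$ with step $\tau/h$, and along $\ln\rho$ with step $h^{-2}$. This adds $O(h)$ cuts. For each resulting gap, the product of the first two factors in (4.1) is at most $2\tau/h^3\le2\varepsilon$.

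Summed over the gaps in all bands, the last factors in (4.1) total at most $F(\Delta_0)=g$. The whole loss is thus at most $4\varepsilon g$, and $|K|=O(\sum_j2^{j/3})=O(\varepsilon^{-1/3})$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

For the lower bound we construct a problem from a prescribed optimal policy.

**Example 4.1.** Given $a_0\ge\dots\ge a_{N-1}>0$, put $\sigma_n=(a_{n-1}+a_n)/2$. Define an increasing sequence by $\Delta_0=1$ and

$$\sigma_nd_n=\mu_n\Delta_{n-1}-\mu_{n-1}\Delta_{n-2},\qquad n=1,\dots,N-1. \tag{4.2}$$

Whenever $a_{n-1}>a_n$, introduce a type with arrival rate $a_{n-1}-a_n$ and reward $(\Delta_{n-1}+\Delta_n)/2$. Let $\lambda_0=a_{N-1}$, and define $r_0>\Delta_{N-1}$ by

$$\lambda_0(r_0-\Delta_{N-1})=\mu_N\Delta_{N-1}-\mu_{N-1}\Delta_{N-2}.$$

Then $F(\Delta_{n-1})-F(\Delta_n)=\sigma_nd_n$, so (3.1) holds with $r'=r$ and $g=\mu_N\Delta_{N-1}$. The policy $\phi$ that admits type $i$ exactly when $r_i>\Delta_n$ is optimal for $G=1$, and its admission rates are the $a_n$.

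**Lemma 4.2.** *There is an absolute constant $c>0$ with the following property. For each $k\ge1$, there are unconstrained problems for an M/M/1/$N$ queue and for an M/M/$N$/$N$ queue, with $N$ depending on $k$, in which every $k$-rule policy earns at most $(1-ck^{-3})W^*$.*

*Proof.* Let $\ell=2k+2$. Take either $N=\ell$ and $\mu_n=\ell^2$ for $n\ge1$, or $N=\ell^2$ and $\mu_n=n$. Use Example 4.1 with $a_n=\ell^2+\min\{\ell-1,N-1-n\}$. There are $\ell-1$ unprotected types, each of rate 1, and $W^*=g=\ell^2\Delta_{N-1}$. Below, $c_1$ and $c_2$ are positive absolute constants.

We first show that

$$d:=\min_{N-\ell<n<N}d_n\ge c_1\Delta_{N-1}/\ell. \tag{4.3}$$

In the single-server case, (4.2) reads $\sigma_nd_n=\ell^2d_{n-1}$. All $d_n$ therefore lie in $[e^{-1},1]$, and (4.3) follows.

In the other case, $\sigma_nd_n=(n-1)d_{n-1}+\Delta_{n-1}$. The ratios $b_n=d_n/\Delta_{n-1}$ satisfy $b_1\le\ell^{-2}$ and $b_n\le b_{n-1}/(1+b_{n-1})+\ell^{-2}$. By induction, $b_n\le2/\ell$. For $n>N-2\ell$ we obtain $\Delta_{n-1}\ge e^{-4}\Delta_{N-1}$ and

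$$d_n\ge(1-3/\ell)\,d_{n-1}+e^{-4}\Delta_{N-1}/(2\ell^2).$$

Since $\ell\ge4$, iterating this inequality $\ell$ times gives (4.3).

Now fix $y^1,\dots,y^k$, and put $y^0=0$. The optimality equations for policies using these rules are (3.1) with $F$ replaced by

$$\hat F(z)=\lambda_0(r_0-z)^++\max_{0\le j\le k}\sum_{i\ge1}y_i^j(r_i-z).$$

This function is positive and strictly decreasing for $z<r_0$, and zero otherwise. As in Lemma 3.2, a solution $\hat\Delta$ is positive and increasing. Hence $\hat F(\hat\Delta_n)=\mu_N\hat\Delta_{N-1}-\mu_n\hat\Delta_{n-1}>0$, so $\hat\Delta_n<r_0$. A best policy $\psi$ for these rules can therefore be chosen to admit type 0 in every state $n<N$.

The admission rates of $\psi$ lie in $[\ell^2,\ell^2+\ell]$. Thus $P^\psi$ is nondecreasing, and $P^\psi_{n-1}\le(1-1/\ell)P_n^\psi$ for $1\le n\le N-\ell$. It follows that $P_N^\psi\ge1/(2\ell)$. Also, $P^\psi_{n-1}/P^\psi_n\ge(\ell-1)/(\ell+1)$ for $n>N-\ell$. So $P_n^\psi\ge c_2/\ell$ for $n\ge N-\ell$.

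If rule $y$ is used in state $n$, the inner sum in (3.2) equals

$$\sum_{i\ge1}|r_i-\Delta_n|\,|y_i-\phi(n,i)|\ \ge\ \frac d2\sum_{i\ge1}|y_i-\phi(n,i)|.$$

The vectors $(\phi(n,i))_{i\ge1}$, $N-\ell\le n<N$, are distinct zero-one vectors. Each $y^j$ is at $L^1$-distance less than $\frac12$ from at most one of them. Hence, in at least $\ell-k-1=\ell/2$ of these states, the inner sum is at least $d/4$ for every $y^j$. The inner sum is affine in $y$, so the same holds on the convex hull of the $y^j$. By (3.2) and (4.3),

$$g-W(\psi)\ge c_2d/8\ge c_1c_2\,g/(8\ell^3).$$ ∎

*Proof of Theorem 2.1.* Combine Lemmas 4.1 and 4.2 with $\kappa(\varepsilon)\le k(\varepsilon)$. ∎

**Remark 4.1.** Take the $a_n$ strictly decreasing in Example 4.1. Then $\phi$ has $N$ distinct thresholds, counting that of type 0. By (3.2) and induction on the state, it is the only optimal policy. In the model of [6], let the rejection penalties equal the rewards, and bound the average penalty by $\sum_i\lambda_ir_i-g$. Then $\phi$ is the only feasible policy.

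## 5. Constrained problem: lower bounds

Fix the service rates and $\lambda_0$. Let $\pi_0,\dots,\pi_N$ be positive numbers with $\lambda_0\pi_n=\mu_{n+1}\pi_{n+1}$. Put $\Pi_n=\pi_0+\dots+\pi_n$ and $D_n=\Pi_n/\pi_n$. Then

$$D_0=1,\qquad \lambda_0(D_n-1)=\mu_nD_{n-1}, \tag{5.1}$$

so $D_n$ is strictly increasing. When the unprotected traffic is light, the constraint becomes a linear budget in which an admission in state $n$ costs $D_n$. The next lemma makes this precise.

**Lemma 5.1.** *Let $R$ be concave and strictly increasing on $[0,\infty)$, with $R(0)\ge0$. Let $x_0,\dots,x_{N-1}$ and $v$ be positive, and put*

$$S_k=\sup_{\xi_1,\dots,\xi_k\ge0}\ \sum_{n<N}\max_j\big(\pi_nR(\xi_j)-v\Pi_n\xi_j\big)^+\le kS_1.$$

*If*

$$\gamma>\frac{v\sum_{n<N}\Pi_nx_n+S_k}{\sum_{n<N}\pi_nR(x_n)},$$

*then there is a feasible problem with the given service rates in which every feasible $k$-rule policy earns less than $\gamma W^*$.*

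*Proof.* The polygon through the origin and the points $(x_n,R(x_n))$ is concave and strictly increasing, and it lies on or below the graph of $R$. Fix $\delta>0$. For each segment, introduce a type whose reward is the slope and whose arrival rate is $\delta$ times the horizontal length. A rule that admits these types at total rate $\delta x$ collects rewards at rate at most $\delta R(x)$. Put $r_0=\delta^2$.

Let $\psi^*$ admit type 0 whenever possible. In state $n$, let it also admit the types whose segments lie to the left of $x_n$. Set $G=C(\psi^*)$.

Consider any policy $\psi$, with stationary distribution $Q$. Let $\delta X_n$ and $\delta Y_n$ be the admission rate and the reward rate of the unprotected types in state $n$. Multiply (2.1) by $D_n$, sum over $n$, and use (5.1). This gives

$$\sum_{n<N}Q_n\big(\lambda_0\psi(n,0)+\delta X_n\big)D_n=\lambda_0\sum_{n\le N}Q_n(D_n-1),$$

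which is equivalent to

$$D_NC(\psi)=1+\frac{\delta}{\lambda_0}\sum_{n<N}Q_nD_nX_n+\sum_{n<N}Q_n(1-\psi(n,0))(D_N-D_n). \tag{5.2}$$

Let $\delta\to0$. The constants below may depend on the fixed data, but not on $\psi$. Applied to $\psi^*$, (5.2) gives $D_NG=1+O(\delta)$. If $\psi$ is feasible, it then gives $Q_n(1-\psi(n,0))=O(\delta)$ for $n<N$. Thus $\mu_{n+1}Q_{n+1}=\lambda_0Q_n+O(\delta)$, and so $Q_n=\pi_n/\Pi_N+O(\delta)$.

Comparing (5.2) for $\psi$ and $\psi^*$, and evaluating $W(\psi)$, we obtain

$$\sum_{n<N}\Pi_nX_n\le\sum_{n<N}\Pi_nx_n+O(\delta),\qquad \frac{\Pi_N}{\delta}W(\psi)=\sum_{n<N}\pi_nY_n+O(\delta).$$

For a $k$-rule policy, each $(X_n,Y_n)$ is a convex combination of the origin and $k$ fixed points on or below the graph of $R$. Hence $\sum_n(\pi_nY_n-v\Pi_nX_n)\le S_k$, and

$$\frac{\Pi_N}{\delta}W(\psi)\le v\sum_{n<N}\Pi_nx_n+S_k+O(\delta).$$

On the other hand, $\Pi_NW^*/\delta\ge\Pi_NW(\psi^*)/\delta=\sum_n\pi_nR(x_n)+O(\delta)$. It remains to take $\delta$ small. ∎

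**Example 5.1.** In an M/M/1/$N$ queue with $\lambda_0=\mu_1=1$, take $\pi_n=1$ and $\Pi_n=n+1$. Let $R(x)=\sqrt x$ and $x_n=(n+1)^{-2}$. Both $\sum_n\Pi_nx_n$ and $\sum_n\pi_nR(x_n)$ equal $A_N=1+\frac12+\dots+\frac1N$.

*Proof of Theorem 2.3.* In Example 5.1, for $\xi>0$,

$$\sum_{\nu=1}^N(\sqrt\xi-v\nu\xi)^+\le\int_0^\infty(\sqrt\xi-v\nu\xi)^+\,d\nu=\frac1{2v}.$$

So $S_k\le k/(2v)$. With $v=\sqrt{k/(2A_N)}$, the ratio in Lemma 5.1 is at most $\sqrt{2k/A_N}<\sqrt{2k/\ln N}$. ∎

For the other queues we choose $R$ so that every point of its graph yields the same total surplus. This is analogous to the equal-revenue distribution of auction theory. Let $\Phi(z)=\sum_{n<N}\pi_n(z-D_n)^+$.

**Lemma 5.2.** *Suppose that $\theta>1$ and*

$$B:=(\theta-1)\sum_{n<N}\frac{\Pi_n}{\Phi(\theta D_n)}\ge2k.$$

*Then there is a feasible problem with the given service rates in which every feasible $k$-rule policy loses more than a fraction $(\theta-1)/(3\theta)$ of $W^*$.*

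*Proof.* For $x\ge0$, let $R(x)$ be the unique $y$ with $\sum_{n<N}(\pi_ny-\Pi_nx)^+=1$. The sum is convex in $(x,y)$. Where it is positive, it is strictly increasing in $y$ and strictly decreasing in $x$. Hence $R$ is positive, concave, and strictly increasing. With $v=1$ we have $S_k\le k$.

Put $x_n=1/\Phi(\theta D_n)$, so that $R(x_n)=\theta D_nx_n$. Then $b:=\sum_n\Pi_nx_n=B/(\theta-1)$ and $\sum_n\pi_nR(x_n)=\theta b$. The ratio in Lemma 5.1 is at most $(b+k)/(\theta b)\le1-(\theta-1)/(2\theta)$. ∎

*Proof of the lower bounds in Theorem 2.2.* Theorem 2.3 shows that $\sup\kappa(\varepsilon)\ge\frac18\ln N$ for M/M/1/$N$ queues. Together with $\kappa(\varepsilon)\ge1$, this settles all three cases when $\varepsilon>1/100$. Assume that $\varepsilon\le1/100$.

(i) Let $s=\lfloor1/(7\varepsilon)\rfloor$, $\lambda_0=1$, and $\mu_n=n/(n+s-1)$. These rates are the throughputs of a closed cycle of $s$ identical exponential stations. We may take

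$$\pi_n=\binom{n+s-1}{n},\qquad\Pi_n=\binom{n+s}{n},\qquad D_n=\frac{n+s}{s},$$

and we use these formulae for all $n\ge0$. For an integer $p\ge1$,

$$\Phi(D_p)\le\frac1s\sum_{l<p}(p-l)\pi_l=\frac1s\sum_{l<p}\Pi_l=\frac{p\,\Pi_p}{s(s+1)}.$$

Let $\theta=1+1/s$ and $n\ge s$. Then $\theta D_n\le D_p$ for $p=\lceil n+1+n/s\rceil$. We have $p\le n(1+3/s)\le4n$ and $\Pi_p/\Pi_n\le(p/n)^s\le e^3$. Therefore $\Phi(\theta D_n)\le81n\Pi_n/s^2$, and

$$B\ge\frac s{81}\sum_{n=s}^{N-1}\frac1n\ge\frac s{81}\ln\frac Ns.$$

Since $(\theta-1)/(3\theta)=1/(3s+3)>\varepsilon$, Lemma 5.2 gives $\sup\kappa(\varepsilon)\ge(s/162)\ln(N/s)$. Here $s\ge1/(14\varepsilon)$ and $N/s\ge7\varepsilon N$.

(ii) Use Example 5.1 with $v=\frac12$, and write $\nu=n+1$. Then

$$\sqrt\xi-\frac{\nu\xi}2=\frac{1-(1-\nu\sqrt\xi)^2}{2\nu}.$$

Put $\zeta=5\sqrt\varepsilon\le\frac12$, and say that $\xi$ *covers* $\nu$ if $|1-\nu\sqrt\xi|<\zeta$. The sum of $1/\nu$ over the integers $\nu\ge1/\zeta$ covered by one $\xi$ is at most

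$$\zeta+\ln\frac{1+\zeta}{1-\zeta}\le4\zeta.$$

The sum over all integers in $[1/\zeta,N]$ is at least $\ln(\zeta N/2)\ge\frac12\ln N$. If $k\le(\ln N)/(16\zeta)$, the sum over the integers $\nu\le N$ not covered by any of $\xi_1,\dots,\xi_k$ is therefore at least $\frac14\ln N$. Thus $S_k\le\frac12A_N-\frac18\zeta^2\ln N$.

As $N\ge100$, we have $A_N\le\frac54\ln N$. The ratio in Lemma 5.1 is at most $1-\frac52\varepsilon$. Hence $\sup\kappa(\varepsilon)\ge(\ln N)/(80\sqrt\varepsilon)$.

(iii) Let $\mu_n=n$ and $1\le k\le1/(200\varepsilon)$, so that $32k\le N$. Take $\lambda_0=64k$ and $\theta=1+1/\lambda_0$. By (5.1),

$$\lambda_0(D_{n+1}-D_n)=n(D_n-D_{n-1})+D_n. \tag{5.3}$$

Let $n<32k$. Then $\pi_{l-1}\le\pi_l/2$ for $l\le n$, and so $D_n\le2$. Equation (5.3) gives $\theta D_n\le D_{n+1}$ and, by induction, $D_{n+1}-D_n\le4/\lambda_0$. Consequently,

$$\Phi(\theta D_n)\le\sum_{l\le n}\pi_l(D_{n+1}-D_l)\le\frac{4\pi_n}{\lambda_0}\sum_{j\ge0}(j+1)2^{-j}=\frac{16\pi_n}{\lambda_0}.$$

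Each such $n$ contributes at least $\frac1{16}$ to $B$, so $B\ge2k$. Since $(\theta-1)/(3\theta)=1/(192k+3)>\varepsilon$, Lemma 5.2 gives $\sup\kappa(\varepsilon)\ge1/(200\varepsilon)$. ∎

## 6. Constrained problem: upper bounds

We return to the notation of Section 3. Put $z_n=\Delta_0/\Delta_n$, so that $1=z_0>\dots>z_N=0$.

**Lemma 6.1.** *Every gap satisfies $E(p,q)\le(q-p)(z_p-z_q)$.*

*Proof.* For $1\le n<N$, (3.3) gives $a_n(\Delta_n-\Delta_0)\le\mu_{n+1}\Delta_{n-1}$. By (2.1), this means that $P_{n+1}\Delta_n\le P_{n+1}\Delta_0+P_n\Delta_{n-1}$. Induction yields $P_n\Delta_{n-1}\le\Delta_0H_n$ for $1\le n\le N$. Hence

$$1-\frac{H_p}{H_q}\le\sum_{n=p+1}^q\frac{P_n}{H_n}\le(q-p)z_p.$$

Multiply by $1-z_q/z_p$. ∎

The next lemma is proved in Appendix A.

**Lemma 6.2.** *For an M/M/$N$/$N$ queue of any capacity, $k(\varepsilon)=O(1/\varepsilon)$.*

*Proof of the upper bounds in Theorem 2.2.* (i) Let $s$ be the last state with $z_s\ge1/(\varepsilon N)$. Cut $[0,s]$ along $\ln z$ with step $\varepsilon$. The gaps there satisfy $E(p,q)\le\ln(z_p/z_q)\le\varepsilon$.

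Cut $[s+1,N]$ along $z$ with step $1/N$, and along the sequence $n$ with step $\varepsilon N$. By Lemma 6.1, the gaps there also satisfy $E(p,q)\le\varepsilon$. We have used $O(\varepsilon^{-1}\ln(2\varepsilon N))$ cuts, and Lemma 3.4 applies.

(ii) Let $\mu_n=1$ for $n\ge1$. Then (3.3) gives $a_nd_n\le d_{n-1}$, and therefore

$$P_{n+1}d_n\le P_nd_{n-1}\le\dots\le P_1\Delta_0. \tag{6.1}$$

By unimodality, the states $n\ge1$ with $P_n\ge N^2P_1$ form an interval $[\alpha,\beta]$ with $\alpha\ge2$, if there are any. Make $\alpha$ and $\beta-1$ cuts. By (6.1), a gap in $[\alpha,\beta-1]$ has $\Delta_q-\Delta_p\le\Delta_0/N$, so $E(p,q)\le\varepsilon$.

On each of $[1,\alpha-1]$ and $[\beta,N]$, the sequence $H_n$ grows by a factor of at most $N^3$. If no $n\ge1$ has $P_n\ge N^2P_1$, the same is true on $[1,N]$. Cut these intervals along $\ln H$ with step $\sqrt\varepsilon$.

Finally, let $s$ be the last state with $z_s\ge N^{-2}$. Cut $[0,s]$ along $\ln z$ with step $\sqrt\varepsilon$, and make $s+1$ a cut. A gap in $[s+1,N]$ has $E(p,q)\le1/N\le\varepsilon$, by Lemma 6.1. For every gap not yet considered, both factors of $E(p,q)$ are at most $\sqrt\varepsilon$. We have used $O(\varepsilon^{-1/2}\ln N)$ cuts.

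(iii) This is Lemma 6.2. ∎

*Proof of Theorem 2.4.* By Lemma 3.1, $g=W^*+u\lambda_0(1-G)$. The policy that admits only type 0 shows that $g\ge u\lambda_0(1-G_0)$. Hence $u\lambda_0(G-G_0)\le W^*$, and

$$u\lambda_0-g\le u\lambda_0G\le2W^*/\eta.$$

Let $s$ be the first state with $H_s\ge\frac12$. Cut $[s,N]$ along $\ln H$ with step $\varepsilon$. If $s=0$, this completes the proof. Otherwise, multiply (3.1) by $P_n$ and sum over $n<s$ to obtain

$$\mu_sP_s\Delta_{s-1}=\sum_{n<s}P_n\sum_i\lambda_ir_i'\phi(n,i)-gH_{s-1}\le W^*+(u\lambda_0-g)H_{s-1}\le2W^*/\eta.$$

The total throughput of the types that are rejected in state $s-1$ is at most

$$\sum_{n<s}P_n(a_n-a_{s-1})\le\mu_s\big(P_s+(1-\rho_{s-1})H_{s-1}\big)\le2\mu_sP_s.$$

The last step is clear if $\rho_{s-1}\ge1$. Otherwise it follows from $H_{s-1}\le P_s+\dots+P_N\le P_s/(1-\rho_{s-1})$. Thus the unprotected types with $r_i\le\varepsilon\eta\Delta_{s-1}$ together pay at most $4\varepsilon W^*$.

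Let $p$ be the first state with $\Delta_p>\varepsilon\eta\Delta_{s-1}$. If $p\ge1$, make $p-1$ a cut. The class $I(0,p-1)$ loses at most $4\varepsilon W^*$. Cut $[p,s-1]$ along $\ln\Delta$ with step $\varepsilon$. The total loss is at most $5\varepsilon W^*$, and $|K|=O(\varepsilon^{-1}\ln(1/(\varepsilon\eta)))$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

## Appendix A. Proof of Lemma 6.2

Let $\mu_n=n$ and $\varepsilon\le\frac16$. It suffices to earn $(1-6\varepsilon)W^*$ with $O(1/\varepsilon)$ classes. We pool the types whose thresholds are near or above the mode of $P$. Of the remaining types we keep only a few classes, which we admit more often.

**Step 1: growth estimates.** By (3.3), $a_nd_n\le(n-1)d_{n-1}+\Delta_{n-1}$ for $1\le n<N$. Multiplying by $P_n$ and using induction gives $(n+1)P_{n+1}d_n\le H_n\Delta_{n-1}$. The sequence $v_n=a_nP_n/H_n$ is nonincreasing, and

$$\frac{\Delta_n}{\Delta_{n-1}}\le1+\frac1{v_n},\qquad\frac{H_{n+1}}{H_n}=1+\frac{v_n}{n+1},\qquad v_n\ge a_n-n. \tag{A.1}$$

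The last inequality follows from $a_nH_{n-1}\le\sum_{l<n}a_lP_l\le nH_n$.

Let $t$ be the largest state maximizing $P_n$. Then $a_n\ge t$ for $n<t$, and $a_n<t+1$ for $n\ge t$. Put $b=\lceil\sqrt{t+1}\rceil$ and $t'=\min\{N,t+b\}$. If $t'<N$, comparison with a geometric series gives

$$1-H_{t'}\le P_{t'}(t+1)/b\le bP_{t'}\le H_{t'}.$$

So $H_{t'}\ge\frac12$ in all cases. Cut $[t',N]$ along $\ln H$ with step $\varepsilon$. If $t\le15000/\varepsilon$, make all states in $[0,t']$ cuts and apply Lemma 3.4. From now on, let $t>15000/\varepsilon$.

**Step 2: states near the mode.** Define

$$\ell_0=\lceil2\sqrt{t/\varepsilon}\rceil,\qquad h_j=\lceil\varepsilon\ell_j\rceil,\qquad\ell_{j+1}=\ell_j+h_j,\qquad n_j=t-\ell_j.$$

Then $\varepsilon\ell_j\le h_j\le2\varepsilon\ell_j$. Let $J_j$ be the set of unprotected types with positive thresholds in $(n_{j+1},n_j]$. Let $\Lambda_j$ be their total arrival rate, and $w_j$ their average reward under $\phi$.

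Choose $j_0<\lceil1/\varepsilon\rceil$ with $w_{j_0}\le\varepsilon W^*$, and put $s=n_{j_0}$. Then

$$2\sqrt{t/\varepsilon}\le t-s\le e^3\ell_0\le61\sqrt{t/\varepsilon}\le t/2.$$

Let $\hat v_n$ be the point of $[\sqrt{\varepsilon t},\sqrt{t/\varepsilon}]$ nearest to $v_n$. Cut $[s,t'-1]$ along $n$ with step $\sqrt{\varepsilon t}$, and along $\log_2\hat v$ with step 1. This adds $O(1/\varepsilon)$ cuts. By (A.1), a gap in this interval satisfies

$$\ln\frac{\Delta_q}{\Delta_p}\le\frac{\sqrt{\varepsilon t}}{v_q},\qquad\ln\frac{H_q}{H_p}\le\frac{2v_p\sqrt{\varepsilon t}}t,\qquad\hat v_p<2\hat v_q.$$

If $v_p>\sqrt{t/\varepsilon}$, the first logarithm is at most $2\varepsilon$. If $v_q<\sqrt{\varepsilon t}$, the second is at most $4\varepsilon$. Otherwise $v_p<2v_q$, and their product is at most $4\varepsilon$. Thus $E(p,q)\le4\varepsilon$ for every gap except $[0,s]$.

**Step 3: states below $s$.** Call type $i$ *high* if $M_i>s$. High types are always admitted in states $n<s$, and other types are never admitted in states $n\ge s$. The total arrival rate $a$ of the high types satisfies $a\ge a_s\ge t$.

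For $n\le s$, define $\pi_n$, $\Pi_n$, and $D_n$ as in Section 5, with $a$ in place of $\lambda_0$ and with $\pi_s=P_s$. Given flows $\xi_0,\dots,\xi_{s-1}\ge0$, the solution of $aQ_n+\xi_n=(n+1)Q_{n+1}$, $n<s$, with $Q_s=P_s$ satisfies

$$Q_n=\pi_n\Big(1-\sum_{l=n}^{s-1}\frac{\xi_l}{a\pi_l}\Big),\qquad\sum_{n<s}Q_n=\Pi_{s-1}-\frac1a\sum_{l<s}\xi_lD_l. \tag{A.2}$$

In particular, this applies to $P$, with $\xi_n=(a_n-a)P_n$. For these flows we conclude that $P_n\le\pi_n$ and $\sum_l\xi_l/(a\pi_l)<1$.

Let $U_n$ be the partial sums of $\pi_0,\dots,\pi_s,P_{s+1},\dots,P_t$. The corresponding birth rates are at least $t$, so $tU_n\le(n+1)U_{n+1}$ for $n<t$. Hence

$$\frac{U_{t-1}}{U_s}\ge1+\sum_{n=s}^{t-2}\frac{t-n-1}t\ge1+\frac{(t-s)^2}{4t}\ge1+\frac1\varepsilon.$$

Since $U_{t-1}-U_s\le H_{t-1}$, it follows that

$$H_s\le\Pi_s\le\varepsilon H_{t-1}. \tag{A.3}$$

Suppose that type 0 is not high. Then all types admitted in state $t-1$ are unprotected and pay at least $\Delta_{t-1}$. So $W^*\ge t\Delta_{t-1}H_{t-1}$. By (3.4) and (A.3), $L(0,s)\le s\Delta_sH_s\le\varepsilon W^*$, and Lemma 3.4 completes the proof. From now on, let type 0 be high.

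**Step 4: selection of classes.** Let $\xi_{n,j}=P_n\sum_{i\in J_j}\lambda_i\phi(n,i)$. The flows of $P$ in (A.2) are $\xi_n=\sum_{j\ge j_0}\xi_{n,j}$. Below, $j$ runs over the indices $j>j_0$ with $J_j$ nonempty. For these $j$ we have $\xi_{n,j}\le\Lambda_j\pi_n$ for $n<n_j$, and $\xi_{n,j}=0$ for $n\ge n_j$.

By Lemma 3.2, the rewards in $J_j$ lie between $\Delta_{\max\{n_{j+1},0\}}$ and $\Delta_{n_j}$. By (A.1), they differ by a factor of at most $\exp(h_j/\ell_j)\le e^{2\varepsilon}$.

Put $\gamma_j=(1+\varepsilon)^j$. For $0\le n<n_j$, let $n'=n+h_{j-1}$, so that $n'<n_{j-1}\le s$. We claim that

$$D_{n'}\le e^{2\varepsilon}D_n,\qquad\pi_{n'}\ge2\gamma_j\pi_n. \tag{A.4}$$

Induction in (5.3), with $a$ in place of $\lambda_0$, gives $D_l-D_{l-1}\le D_{l-1}/(a-l+1)$. For $l\le n'$ this is at most $D_{l-1}/\ell_{j-1}$, which proves the first inequality. For the same $l$, we have $\pi_l/\pi_{l-1}=a/l\ge1+\ell_{j-1}/t$. Therefore

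$$\pi_{n'}/\pi_n\ge\varepsilon\ell_{j-1}^2/t\ge4(1+\varepsilon)^{2j-2}\ge2\gamma_j.$$

Let $\beta_j=\sum_n\xi_{n,j}D_n$, and consider the linear program

$$\text{maximize }\sum_j\theta_jw_j\quad\text{subject to}\quad\sum_j\theta_j\beta_j\le\sum_j\beta_j,\qquad\sum_j\frac{\theta_j}{\gamma_j}\le\frac1\varepsilon,\qquad0\le\theta_j\le\gamma_j.$$

The vector of ones is feasible, so an optimal vertex $\theta$ has $\sum_j\theta_jw_j\ge\sum_jw_j$. By the usual count of basic variables, at most two of its coordinates lie strictly between their bounds. At most $1/\varepsilon$ coordinates equal their upper bounds. Thus at most $2+1/\varepsilon$ of the $\theta_j$ are positive.

**Step 5: the new policy.** Define $\xi'_{n',j}=e^{-2\varepsilon}\theta_j\xi_{n,j}$, with all other entries zero. Let $Q$ be given by (A.2) for the flows $\xi_l'=\sum_j\xi'_{l,j}$, and put $Q_n=P_n$ for $n\ge s$. By (A.4) and the constraints on $\theta$,

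$$\sum_l\frac{\xi_l'}{a\pi_l}\le\frac12,\qquad\sum_l\xi_l'D_l\le\sum_l\xi_lD_l.$$

Hence $Q_n\ge\pi_n/2$ for $n<s$, and $\sum_{n<s}Q_n\ge\sum_{n<s}P_n$. In view of (A.3), the total mass $Z=\sum_nQ_n$ lies in $[1,1+\varepsilon]$. Moreover,

$$\xi'_{n',j}\le\gamma_j\Lambda_j\pi_n\le\Lambda_j\pi_{n'}/2\le\Lambda_jQ_{n'}.$$

We may therefore admit each type in $J_j$ in state $n<s$ with probability $\xi'_{n,j}/(\Lambda_jQ_n)$. Treat the high types as in the pooled policy for the cuts of Steps 1 and 2, and reject all other arrivals. The resulting policy has stationary distribution $Q/Z$. Its blocking probability is $C(\phi)/Z\le G$, and it uses $O(1/\varepsilon)$ classes.

Before division by $Z$, the high types pay at least $1-4\varepsilon$ times their reward under $\phi$, because the mass below $s$ has not decreased. The class $J_j$ pays at least $e^{-4\varepsilon}\theta_jw_j$, so these classes together pay at least $e^{-4\varepsilon}\sum_jw_j$. Only $J_{j_0}$ is left out, and $w_{j_0}\le\varepsilon W^*$. The average reward is thus at least

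$$\frac{(1-4\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,W^*\ge(1-6\varepsilon)W^*.$$

Lemma 3.3 completes the proof. ∎

## References

[1] BALSEIRO, S. R., MA, W. AND ZHANG, W. (2023). Dynamic pricing for reusable resources: the power of two prices. arXiv:2308.13822.

[2] BERGQUIST, J. AND ELMACHTOUB, A. N. (2026). Static pricing guarantees for queueing systems. *Stoch. Systems* **16**, 1–21.

[3] BESBES, O., ELMACHTOUB, A. N. AND SUN, Y. (2022). Static pricing: universal guarantees for reusable resources. *Operat. Res.* **70**, 1143–1152.

[4] CHEN, X., HONG, G. AND LIU, Y. (2026). Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.

[5] ELMACHTOUB, A. N. AND SHI, J. (2023). The power of static pricing for reusable resources. arXiv:2302.11723.

[6] FAN-ORZECHOWSKI, X. AND FEINBERG, E. A. (2006). Optimality of randomized trunk reservation for a problem with a single constraint. *Adv. Appl. Prob.* **38**, 199–220.

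[7] FAN-ORZECHOWSKI, X. AND FEINBERG, E. A. (2007). Optimality of randomized trunk reservation for a problem with multiple constraints. *Prob. Eng. Inf. Sci.* **21**, 189–200.

[8] FEINBERG, E. A. AND REIMAN, M. I. (1994). Optimality of randomized trunk reservation. *Prob. Eng. Inf. Sci.* **8**, 463–489.

[9] JIN, Y. AND LI, Y. (2026). Coarse price discrimination. arXiv:2611.29933.

[10] KIM, J. AND RANDHAWA, R. S. (2018). The value of dynamic pricing in large queueing systems. *Operat. Res.* **66**, 409–425.

[11] LEVI, R. AND RADOVANOVIĆ, A. (2010). Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operat. Res.* **58**, 503–507.

[12] MILLER, B. L. (1969). A queueing reward system with several customer classes. *Manag. Sci.* **16**, 234–245.

[13] PUTERMAN, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley, New York.

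[14] WILSON, R. (1989). Efficient and competitive rationing. *Econometrica* **57**, 1–40.
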